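\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{Second-order comparison estimates for suprema of some canonical processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We compare the expected supremum of a canonical process on a finite set $T\subset\R^n$ with the Gaussian complexity of $T$, when the underlying variables are independent, uniformly sub-gaussian, and have the first three moments of a standard Gaussian. Our main result is an inequality of Sudakov--Fernique type, which bounds the difference by the effect of a small Gaussian perturbation. If $\|t-u\|_\infty\le\kappa\|t-u\|_2$ on $T$, it gives a relative error of order $\kappa^2\log(2/\kappa)\log(|T|/\kappa)$. Rademacher examples attain the order $\kappa^2\log|T|$. For arbitrary finite sets we also sharpen the estimate of Sharma. None of the bounds depends on $n$.
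\end{abstract}

\section{Introduction}

\noindent Expected suprema of canonical processes measure the size of sets in convex geometry, statistics and learning theory. The Gaussian case is by far the best understood, so one would like to know how much is lost by passing to it. For a random vector $\xi$ in $\R^n$ with independent coordinates and a finite set $T\subset\R^n$ with $|T|\ge2$, write
\begin{equation}
c_\xi(T):=\E\sup_{t\in T}\langle\xi,t\rangle,\qquad R_q:=\sup_{t\in T}\|t\|_q,\qquad k:=\log|T|.
\end{equation}
A standard Gaussian vector $G$ gives the Gaussian complexity $g(T):=c_G(T)$, and a vector of random signs gives the Rademacher complexity $r(T)$. The letters $C,c$ stand for positive universal constants that may change from line to line. Numbered constants are universal and fixed.

\medskip
\noindent Talagrand \cite{Tal} proved that $|r(T)-g(T)|\le C\sqrt{R_2R_\infty}\,k^{3/4}$. Sharma \cite[Theorem 3.9]{Sha} refined and extended this as follows.

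\begin{theorem}[Sharma]\label{thm:sharma}
Suppose that $\E\xi_i=\E\xi_i^3=0$, $\E\xi_i^2=1$ and $|\xi_i|\le M$ a.s.\ for all $i$. Then
\[
|c_\xi(T)-g(T)|\le CM\max\{R_4k^{3/4},\,R_\infty k\}.
\]
\end{theorem}

\noindent A useful test case is a \emph{code}: a set $T\subset\{-1,1\}^n$ with $|T|\ge n$ whose points differ pairwise in at least $n/10$ coordinates. Here $g(T)\asymp\sqrt{nk}$, and both estimates give a relative error of order $(k/n)^{1/4}$.

\medskip
\noindent A better power of $n$ is now known in the closely related central limit theorem over rectangles. For arbitrary covariance, Gao and Zhang \cite{GZ} obtained the rate $n^{-1/3}$ and Lopes and Masini \cite{LM} the rate $n^{-1/2}$, up to logarithms. The sharp bound is due to Chernozhukov, Chetverikov, Kato and Koike \cite{CCKK} and to He and Cheng \cite{HC}. When $T$ lies on the unit sphere and $|\xi_i|\le M$, it bounds the Kolmogorov distance between the two suprema by $CMR_\infty k^{3/2}$. This is of first order in $R_\infty$, and for rectangles symmetry of the summands does not improve the rate in general \cite{CCKK}. Rates close to $n^{-1}$ follow from the expansions of Koike \cite{Koi} for summands with Stein kernels and nondegenerate covariance. These hypotheses exclude random signs, and they exclude every $T$ with $|T|>n$.

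\medskip
\noindent We prove second-order estimates for expected suprema that need neither hypothesis. Given $M\ge1$, call $\xi$ \emph{$M$-admissible} if its coordinates are independent and
\begin{equation}\label{eq:adm}
\E\xi_i=\E\xi_i^3=0,\qquad\E\xi_i^2=1,\qquad\E\big[\xi_i^2\exp(\xi_i^2/(4M^2))\big]\le3\qquad(i\le n).
\end{equation}
The vectors in Theorem \ref{thm:sharma} are $M$-admissible, and so is $G$. Let $\|v\|_{(m)}^2$ be the sum of the $m$ largest numbers among $v_1^2,\dots,v_n^2$ (all of them if $m\ge n$). Thus $\|v\|_{(m)}^2\le m\|v\|_\infty^2$. For $M$-admissible $\xi$ our results are these.

\begin{itemize}
\item Theorem \ref{thm:main} is the main result. Let $0<\eta\le1/2$ and $m=\lceil\log(|T|^2/\eta)\rceil$. If $Y$ is any centered Gaussian process independent of $G$ with $\E(Y_t-Y_u)^2\ge C_0M^2\log(1/\eta)\|t-u\|_{(m)}^2$ on $T$, then
\[
|c_\xi(T)-g(T)|\le\Big[\E\sup_{t\in T}\big(\langle G,t\rangle+Y_t\big)-g(T)\Big]+\eta\,g(T).
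\]
\item Corollary \ref{cor:kappa} shows that if $0<\kappa\le1$ and $\|t-u\|_\infty\le\kappa\|t-u\|_2$ for all $t,u\in T$, then
\begin{equation}\label{eq:rel}
\Big|\frac{c_\xi(T)}{g(T)}-1\Big|\le CM^2\kappa^2\log\frac2\kappa\,\log\frac{|T|}\kappa .
\end{equation}
For codes and fixed $M$, the relative error drops from $(k/n)^{1/4}$ to $(k/n)\log n$. Examples in Section \ref{sec:disc} attain \eqref{eq:rel} up to the factor $\log(2/\kappa)$, and show that the assumption $\E\xi_i^3=0$ is needed.
\item Theorem \ref{thm:first} gives, for every finite $T$, a first-order bound in which $R_4$ appears only inside a logarithm. It implies Theorem \ref{thm:sharma}.
\end{itemize}

\noindent Like \cite{Tal,Sha}, we interpolate the log-partition function. Its Hessian is a sum of log-concave weights, one for each pair of points of $T$. The idea of using log-concavity to bound second derivatives of such weights appears, for the facets of a polyhedron, in \cite[Section 3]{LM} and \cite[Section 2.1]{HC}. In particular, the identity in \eqref{eq:trace} below is an analogue of \cite[(2.2)]{HC}. Replacing a random subset of the summands is also a known device, see \cite{DZ,GZ}. Our contribution is to bound the error pair by pair, uniformly in the temperature, by the same expression that drives the proof of the Sudakov--Fernique inequality in \cite{Cha}. The error can then be absorbed by slowly increasing the variance of $Y$, and no smoothing error remains in Theorem \ref{thm:main}.

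\medskip
\noindent The paper has three further sections.
\begin{itemize}
\item Section \ref{sec:back} collects facts on Gibbs measures and Stein's method.
\item Section \ref{sec:main} constructs the interpolation and proves the results above.
\item Section \ref{sec:disc} compares the bounds, gives examples and records what is left open.
\end{itemize}

\section{Background material}\label{sec:back}

\subsection{Smooth approximation and Gibbs measures}

\noindent Throughout, $Y=(Y_t)_{t\in T}$ is a centered Gaussian process independent of all other variables, and $\overline Y:=\E\sup_tY_t$. The letter $p$ runs over the unordered pairs $\{t,u\}$ of distinct points of $T$. We put $v_p=t-u$, whose sign will not matter, and $\rho_p=(\E(Y_t-Y_u)^2)^{1/2}$. Since $\E\max\{Y_t,Y_u\}=\rho_p/\sqrt{2\pi}$,
\begin{equation}\label{eq:rho}
\sum_p\rho_p\le2|T|^2\,\overline Y.
\end{equation}
For $\beta>0$, $x\in\R^n$ and $y\in\R^T$ define
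\[
F_\beta(x,y)=\frac1\beta\log\sum_{t\in T}e^{\beta(\langle x,t\rangle+y_t)},\qquad
\mu_{x,y}(t)=e^{\beta(\langle x,t\rangle+y_t-F_\beta(x,y))},
\]
and let $F_\infty(x,y)=\max_t(\langle x,t\rangle+y_t)$. Given $\theta>0$, the weight of the pair $p=\{t,u\}$ is
\[
\sigma_p(x)=\beta\,\E\big[\mu_{x,\sqrt\theta Y}(t)\,\mu_{x,\sqrt\theta Y}(u)\big].
\]

\begin{lemma}[Properties of $F_\beta$]\label{lem:F}
For $0<\beta<\infty$ and $\theta>0$ the following hold.
\begin{enumerate}
\item Both $F_\beta-F_\infty$ and $F_\beta-\langle x,\nabla_xF_\beta\rangle-\langle y,\nabla_yF_\beta\rangle$ take values in $[0,k/\beta]$.
\item We have
\[
\partial_{x_i}^2\E F_\beta(x,\sqrt\theta Y)=\sum_pv_{p,i}^2\,\sigma_p(x),\qquad
\partial_\theta\E F_\beta(x,\sqrt\theta Y)=\frac12\sum_p\rho_p^2\,\sigma_p(x).
\]
\item Each $\sigma_p$ is positive, smooth and log-concave, and $\nabla\log\sigma_p$ is bounded. If $\theta\ge1$ and $\rho_p>0$, then $\sigma_p\le1/\rho_p$.
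\end{enumerate}
\end{lemma}

\begin{proof}
(1) The sum defining $F_\beta$ lies between its largest term and $|T|$ times that term. The second expression is $1/\beta$ times the Shannon entropy of $\mu_{x,y}$.

(2) The second derivative of $F_\beta(x,\cdot)$ in a direction $h\in\R^T$ equals
\[
\beta\operatorname{Var}_{\mu_{x,y}}(h)=\beta\sum_{\{t,u\}}\mu_{x,y}(t)\mu_{x,y}(u)(h_t-h_u)^2.
\]
Taking $h_t=t_i$ gives the first formula. Gaussian integration by parts gives the second.

(3) The logarithm of $\mu_{x,y}(t)\mu_{x,y}(u)$ is a linear function minus $2\beta F_\beta$. It is therefore concave in $(x,y)$, with bounded gradient. Marginals of log-concave functions are log-concave by Pr\'ekopa's theorem \cite{Pre}, and the first claims follow. Next, with $z=\langle x,t-u\rangle+y_t-y_u$,
\[
\beta\mu_{x,y}(t)\mu_{x,y}(u)\le\frac{\beta e^{\beta z}}{(1+e^{\beta z})^2}.
\]
The right side has integral one in $z$. For $y=\sqrt\theta Y$, the density of $z$ is at most $1/(\sqrt{2\pi\theta}\,\rho_p)$.
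\end{proof}

\noindent We also use the Sudakov--Fernique inequality with shifts, see \cite{Cha}. It states that if $X,X'$ are centered Gaussian processes on $T$ with $\E(X_t-X_u)^2\le\E(X'_t-X'_u)^2$ for all $t,u$, then $\E\sup_t(y_t+X_t)\le\E\sup_t(y_t+X_t')$ for every $y\in\R^T$.

\subsection{Stein's method for log-concave tilts}

\noindent Let $\gamma$ be a standard Gaussian variable and $\varphi$ its density. The next lemma is a variant of the usual Stein estimate for the total variation distance.

\begin{lemma}\label{lem:stein}
Let $q:\R\to(0,\infty)$ be smooth and log-concave, with $(\log q)'$ bounded. Let $X$ have density proportional to $q\varphi$, and put $b=\E X$ and $\delta=1-\operatorname{Var}X$. Then $\delta\ge0$. If $|K|\le\varphi$ and $\int K(\lambda)\,d\lambda=\int\lambda K(\lambda)\,d\lambda=0$, then
\[
\Big|\int qK\Big|\le4\min\{1,b^2+\delta\}\int q\varphi .
\]
\end{lemma}

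\begin{proof}
The function $\chi=-(\log q)'$ is nondecreasing. For Lipschitz $h$, integration by parts gives $\E h'(X)=\E[(X+\chi(X))h(X)]$. In particular $\E[X+\chi(X)]=0$, and so
\[
\E\big[h'(X)-(X-b)h(X)\big]=\Cov(\chi(X),h(X)).
\]
The choice $h(x)=x$ yields $\delta=\Cov(\chi(X),X)\ge0$. With an independent copy $X'$, monotonicity of $\chi$ gives
\[
|\Cov(\chi(X),h(X))|=\tfrac12\big|\E(\chi(X)-\chi(X'))(h(X)-h(X'))\big|\le\|h'\|_\infty\,\delta .
\]
Put $\psi=K/\varphi$, so that $|\psi|\le1$ and $\int qK=\E\psi(X)\int q\varphi$. The Stein equation
\[
h'(x)-(x-b)h(x)=\psi(x)-\E\psi(\gamma+b)
\]
has a solution with $\|h'\|_\infty\le2\|\psi-\E\psi(\gamma+b)\|_\infty\le4$, see \cite[Lemma 2.4]{CGS}. Hence $|\E\psi(X)-\E\psi(\gamma+b)|\le4\delta$. The two vanishing moments of $K$ give
\[
|\E\psi(\gamma+b)|=\Big|\int\psi(x)\big[\varphi(x-b)-\varphi(x)+b\varphi'(x)\big]dx\Big|\le\frac{b^2}2\int|\varphi''|\le b^2 .
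\]
Since also $|\E\psi(X)|\le1$, the lemma follows.
\end{proof}

\noindent The means $b$ will be controlled by a classical bound on Gaussian barycenters.

\begin{lemma}\label{lem:bary}
Let $\Gamma$ be a standard Gaussian vector, let $0<\sigma\le A$ be measurable, and put $b=\E[\Gamma\sigma(\Gamma)]/\E\sigma(\Gamma)$. Then $\|b\|_2^2\le2\log(A/\E\sigma(\Gamma))$.
\end{lemma}

\begin{proof}
By Jensen's inequality, $e^{\|b\|_2^2}\,\E\sigma(\Gamma)\le\E[e^{\langle b,\Gamma\rangle}\sigma(\Gamma)]\le Ae^{\|b\|_2^2/2}$.
\end{proof}

\section{Main Results}\label{sec:main}

\noindent We join all $M$-admissible vectors to a common mixture of Gaussians. Let
\[
J=\lceil\log_2(2M)\rceil,\qquad w=\Big(\sum_{j=0}^J4^j\Big)^{-1},
\]
so that $2M\le2^J<4M$, $w\ge1/(22M^2)$ and $(J+1)w\le1$. Let $\xi$ be $M$-admissible, and let $\gamma_1,\dots,\gamma_n$ be independent standard Gaussians, independent of $\xi$. For $s\in[0,1]$ and $a\in[1,2]$, choose the \emph{type} of each coordinate independently of everything else, and set
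\[
Z_i=\begin{cases}
\xi_i&\text{with probability }1-s,\\
2^j\sqrt a\,\gamma_i&\text{with probability }sw,\text{ for each }j=0,\dots,J,\\
0&\text{otherwise.}
\end{cases}
\]
Then $\E Z_i=\E Z_i^3=0$ and $\E Z_i^2=V:=1+s(a-1)$. Let $\varphi_j$ be the density of $2^j\sqrt a\,\gamma_i$, and let $Z^{(i)}=Z-Z_ie_i$. Put
\[
f(s,a,\theta)=\E F_\beta(Z,\sqrt\theta Y),\qquad f_i(\lambda)=\E F_\beta(Z^{(i)}+\lambda e_i,\sqrt\theta Y).
\]
For finite $\beta$, the derivatives of $F_\beta$ of every positive order are bounded. This justifies the differentiations below.

\begin{lemma}\label{lem:kernel}
There are functions $K_{ij}$, $i\le n$, $0\le j\le J$, depending on $s$, $a$, $M$ and the law of $\xi_i$, such that $|K_{ij}|\le C\varphi_j$, $\int K_{ij}=\int\lambda K_{ij}=0$, and for $\beta<\infty$,
\begin{equation}\label{eq:der}
\sqrt V\,\Big|\partial_s\frac f{\sqrt V}\Big|\le\sum_{i,j}\Big|\int f_i''K_{ij}\Big|+\theta\,\partial_\theta f+\frac k\beta .
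\end{equation}
For $\theta=0$ the middle term is absent.
\end{lemma}

\begin{proof}
For a centered variable $X$ with three moments, let $I_X$ be the interval between $0$ and $X$. Put
\[
A_X(\lambda)=\E|X-\lambda|\mathbf 1_{\{\lambda\in I_X\}},\qquad B_X(\lambda)=\E|X|\mathbf 1_{\{\lambda\in I_X\}}.
\]
Up to normalization, $B_X$ is the zero-bias density of $X$, see \cite{CGS}. We have $0\le A_X\le B_X$, and Taylor's formula gives
\[
\E h(X)-h(0)=\int h''A_X,\qquad\E Xh'(X)=\int h''B_X .
\]
In particular $\int A_X=\E X^2/2$ and $\int B_X=\E X^2$, while $\int\lambda A_X=\int\lambda B_X=0$ if $\E X^3=0$.

Let $\zeta$ have the law of $Z_i$ at $s=1$. The product rule and Lemma \ref{lem:F}(1) give
\[
\partial_sf=\sum_i\int f_i''(A_\zeta-A_{\xi_i}),\qquad
0\le f-\sum_i\int f_i''B_{Z_i}-2\theta\,\partial_\theta f\le\frac k\beta .
\]
Now $\sqrt V\,\partial_s(f/\sqrt V)=\partial_sf-\frac{a-1}{2V}f$, where $0\le\frac{a-1}{2V}\le\frac12$, and $\partial_\theta f\ge0$. So \eqref{eq:der} holds as soon as $\sum_jK_{ij}$ equals
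\[
K:=A_\zeta-A_{\xi_i}-\frac{a-1}{2V}B_{Z_i}.
\]
Observe that $\int K=\frac a2-\frac12-\frac{a-1}2=0$, that $\int\lambda K=0$, and that $\int|K|\le2$.

We claim that $|K|\le C\sum_j\varphi_j$. First, $B_\zeta=\sum_jw4^ja\,\varphi_j\le2\sum_j\varphi_j$. Next, by \eqref{eq:adm},
\[
B_{\xi_i}(\lambda)\le\min\big\{1,\,3|\lambda|^{-1}e^{-\lambda^2/(4M^2)}\big\}.
\]
This is at most $C\varphi_0$ for $|\lambda|\le1$, at most $C\varphi_j$ for $2^{j-1}<|\lambda|\le2^j$ with $1\le j\le J$, and at most $C\varphi_J$ for $|\lambda|>2^J\ge2M$. As $B_{Z_i}=(1-s)B_{\xi_i}+sB_\zeta$, the claim follows.

Put $L_j=K\varphi_j/\sum_l\varphi_l$, so that $|L_j|\le C\varphi_j$. It remains to correct the moments of these pieces. Let
\[
\alpha_j=\sum_{l\le j}\int L_l,\qquad\alpha_j'=\sum_{l\le j}\int\lambda L_l,\qquad
P_j(\lambda)=2^{-j-1}\big(\alpha_j+3\cdot4^{-j}\alpha_j'\lambda\big)\mathbf 1_{\{|\lambda|\le2^j\}},
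\]
and $P_{-1}=0$. Then $\int P_j=\alpha_j$, $\int\lambda P_j=\alpha'_j$ and $P_J=0$. Since $|\alpha_j|\le\int|K|\le2$ and $|\alpha_j'|\le C2^j$, we have $|P_{j-1}|+|P_j|\le C\varphi_j$. The functions $K_{ij}=L_j+P_{j-1}-P_j$ have all the required properties.
\end{proof}

\noindent The parameter $a$ is there to be averaged out. Given $0<\eta\le1/2$, let
\[
\ell=\log(1/\eta),\qquad m=\lceil\log(|T|^2/\eta)\rceil,\qquad\nu(a)=\frac{me^{m(a-1)}}{e^m-1}.
\]
Thus $\nu$ is a probability density on $[1,2]$. Define
\[
H^\beta_\xi(s,\theta)=\int_1^2\frac{f(s,a,\theta)}{\sqrt V}\,\nu(a)\,da,\qquad H_\xi=H^\infty_\xi .
\]
These functions are nondecreasing in $\theta$, and $0\le H_\xi^\beta-H_\xi\le k/\beta$. Moreover $H_\xi(0,0)=c_\xi(T)$, while $H_\xi(1,\theta)$ does not depend on $\xi$. The following proposition is the core of the paper.

\begin{proposition}\label{prop:core}
Let $\xi,\xi'$ be $M$-admissible, let $0<\eta\le1/2$, and suppose that
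\begin{equation}\label{eq:hyp}
\rho_p^2\ge100M^2\ell\,\|v_p\|_{(m)}^2\qquad\text{for every pair }p.
\end{equation}
Then, with a universal constant $C_1\ge1$, for all $\theta\ge1$,
\[
H_\xi(\eta,\theta)\le H_{\xi'}(\eta,C_1\theta)+C\eta\overline Y.
\]
\end{proposition}

\begin{proof}
Fix $\beta<\infty$, $s\in[\eta,1]$ and $\theta\ge1$.

\smallskip
\noindent\emph{Step 1: one coordinate.} Let $\omega$ consist of $\xi$ and the types of all coordinates. Its law does not depend on $a$. Let $S$ be the set of coordinates having one of the $J+1$ Gaussian types. Given $\omega$, the variable $\sigma_p(Z)$ is a log-concave function of $(\gamma_i)_{i\in S}$. Put $\bar\sigma_p=\E[\sigma_p(Z)\mid\omega]$, and tilt the law of $(\gamma_i)_{i\in S}$ by the density $\sigma_p(Z)/\bar\sigma_p$. For $i\in S$, let $b_{p,i}$ and $1-\delta_{p,i}$ be the mean and variance of $\gamma_i$ under the tilted law.

By Lemma \ref{lem:F}(2),
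\[
f_i''(\lambda)=\sum_pv_{p,i}^2\,\E q_{p,i}(\lambda),\qquad q_{p,i}(\lambda):=\E\big[\sigma_p(Z^{(i)}+\lambda e_i)\mid\omega\big].
\]
The function $q_{p,i}$ is log-concave by Pr\'ekopa's theorem, has bounded logarithmic derivative, and is independent of the type of $i$. Let $E_{ij}$ be the event that $i$ has the $j$th Gaussian type. On $E_{ij}$ we have $\int q_{p,i}\varphi_j=\bar\sigma_p$, and the tilted density of $\gamma_i$ is proportional to $q_{p,i}(2^j\sqrt a\,x)\varphi(x)$. After rescaling, Lemma \ref{lem:stein} gives $\delta_{p,i}\ge0$ and
\[
\Big|\int q_{p,i}K_{ij}\Big|\le C\bar\sigma_p\min\{1,b_{p,i}^2+\delta_{p,i}\}\qquad\text{on }E_{ij}.
\]
The left side is independent of $E_{ij}$, which has probability $sw\ge s/(22M^2)$. We integrate over $E_{ij}$ and sum, obtaining
\begin{equation}\label{eq:one}
\sum_{i,j}\Big|\int f_i''K_{ij}\Big|\le\frac{CM^2}s\sum_p\E\Big[\bar\sigma_p\sum_{i\in S}v_{p,i}^2\min\{1,b_{p,i}^2+\delta_{p,i}\}\Big].
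\end{equation}

\noindent\emph{Step 2: summing over coordinates.} Apart from the $m$ largest ones, each $v_{p,i}^2$ is at most $\|v_p\|_{(m)}^2/m$. So by \eqref{eq:hyp}, the inner sum in \eqref{eq:one} is at most
\begin{equation}\label{eq:top}
\frac{\rho_p^2}{100M^2\ell}\Big(1+\frac1m\sum_{i\in S}(b_{p,i}^2+\delta_{p,i})\Big).
\end{equation}
Differentiating the Gaussian densities with respect to $a$ gives
\[
2a\,\partial_a\bar\sigma_p=\E\Big[\sigma_p(Z)\sum_{i\in S}(\gamma_i^2-1)\,\Big|\,\omega\Big]=\bar\sigma_p\sum_{i\in S}(b_{p,i}^2-\delta_{p,i}).
\]
Lemmas \ref{lem:F}(3) and \ref{lem:bary} show that $\sum_{i\in S}b_{p,i}^2\le2\log(1/(\rho_p\bar\sigma_p))$. We now use the inequality $x\log(1/x)\le mx+e^{-m}$ at $x=\rho_p\bar\sigma_p$ to get
\begin{equation}\label{eq:trace}
\bar\sigma_p\sum_{i\in S}(b_{p,i}^2+\delta_{p,i})=2\bar\sigma_p\sum_{i\in S}b_{p,i}^2-2a\,\partial_a\bar\sigma_p
\le4m\bar\sigma_p+\frac{4e^{-m}}{\rho_p}-2a\,\partial_a\bar\sigma_p .
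\end{equation}
Let $\Sigma=\sum_p\rho_p^2\,\E\bar\sigma_p$. By Lemma \ref{lem:F} and \eqref{eq:rho},
\begin{equation}\label{eq:Sigma}
\Sigma=2\,\partial_\theta f,\qquad0\le e^{-m}\Sigma\le e^{-m}\sum_p\rho_p\le2\eta\overline Y.
\end{equation}
Combining \eqref{eq:one}--\eqref{eq:Sigma}, we arrive at
\begin{equation}\label{eq:sum}
\sum_{i,j}\Big|\int f_i''K_{ij}\Big|\le\frac C{\ell s}\Big(5\Sigma-\frac{2a}m\,\partial_a\Sigma+8\eta\overline Y\Big).
\end{equation}

\noindent\emph{Step 3: averaging over $a$.} Since $V$ is nondecreasing in $a$, we have $\partial_a(a\nu/\sqrt V)\le(1+2m)\nu/\sqrt V$. Also $\nu(1)\le2me^{-m}$. Integrate by parts and drop the nonpositive boundary term at $a=2$. By \eqref{eq:Sigma},
\[
-\frac1m\int_1^2\frac{a\nu}{\sqrt V}\,\partial_a\Sigma\,da\le2e^{-m}\,\Sigma\big|_{a=1}+3\int_1^2\frac{\nu\,\Sigma}{\sqrt V}\,da\le4\eta\overline Y+6\,\partial_\theta H_\xi^\beta .
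\]
Insert \eqref{eq:sum} in \eqref{eq:der} and integrate against $\nu/\sqrt V$. As $\theta\ge1$, this yields
\begin{equation}\label{eq:pde}
|\partial_sH_\xi^\beta|\le\Big(1+\frac{C_2}{\ell s}\Big)\theta\,\partial_\theta H^\beta_\xi+\frac{C\eta\overline Y}{\ell s}+\frac k\beta .
\end{equation}

\noindent\emph{Step 4: integrating in $s$.} Note that $\int_\eta^1ds/(\ell s)=1$. Apply \eqref{eq:pde} along the curve
\[
\theta(s)=\theta\exp\int_\eta^s\Big(1+\frac{C_2}{\ell z}\Big)dz,
\]
and let $\beta\to\infty$. By monotonicity in $\theta$, we obtain
\[
H_\xi(\eta,\theta)\le H_\xi(1,e^{1+C_2}\theta)+C\eta\overline Y.
\]
The same argument for $\xi'$, with $\int_s^1$ in place of $\int_\eta^s$, gives $H_{\xi'}(1,\theta)\le H_{\xi'}(\eta,e^{1+C_2}\theta)+C\eta\overline Y$ for all $\theta\ge1$. Since $H_\xi(1,\cdot)=H_{\xi'}(1,\cdot)$, the proposition holds with $C_1=e^{2+2C_2}$.
\end{proof}

\noindent Only the interval $0\le s\le\eta$ remains. Treating it with the fourth-derivative bounds of \cite{Tal,Sha} already improves Theorem \ref{thm:sharma}.

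\begin{theorem}\label{thm:first}
Let $\xi$ be $M$-admissible and let $T\subset\R^n$ be finite with $|T|\ge2$. Put $k=\log|T|$ and $\ell=\log\big(2+R_4^4/(kR_\infty^4)\big)$. Then
\[
|c_\xi(T)-g(T)|\le CMR_\infty\sqrt{\ell\,k\,(k+\ell)}.
\]
\end{theorem}

\begin{proof}
Take $\eta=e^{-\ell}$, so that $m\le C(k+\ell)$. Let the $Y_t$ be independent with variance $200M^2R_\infty^2\ell m$. Then \eqref{eq:hyp} holds, and $\overline Y\le CMR_\infty\sqrt{\ell mk}$. We have $0\le H_\xi(\eta,\theta)-H_\xi(\eta,0)\le\sqrt\theta\,\overline Y$, and likewise for $G$. Proposition \ref{prop:core}, used in both directions, therefore gives
\[
|H_\xi(\eta,0)-H_G(\eta,0)|\le C\overline Y.
\]
It now suffices to show that $|H_\xi(\eta,0)-c_\xi(T)|\le CMR_\infty k$ for every $M$-admissible $\xi$.

Take $\theta=0$ and $\beta=1/(2MR_\infty)$, and put $\psi_i(x)=\sum_t\mu_{x,0}(t)\,t_i^4$. By \cite[Lemmas 2.2 and 3.6]{Sha},
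\[
|\partial_{x_i}^4F_\beta(x,0)|\le26\beta^3\psi_i(x),\qquad\psi_i(x+\lambda e_i)\le e^{2\beta R_\infty|\lambda|}\psi_i(x)=e^{|\lambda|/M}\psi_i(x).
\]
By independence, $\E\psi_i(Z)\ge\E e^{-|Z_i|}\,\E\psi_i(Z^{(i)})\ge e^{-\sqrt2}\,\E\psi_i(Z^{(i)})$. Hence
\[
|f_i^{(4)}(\lambda)|\le C\beta^3e^{|\lambda|/M}\,\E\psi_i(Z).
\]
Each $K_{ij}$ annihilates affine functions, $\sum_i\psi_i\le R_4^4$, and $2^J\sqrt a\le6M$. Taylor's formula thus gives
\[
\sum_{i,j}\Big|\int f_i''K_{ij}\Big|\le C\beta^3R_4^4\sum_j\int\lambda^2e^{|\lambda|/M}\varphi_j(\lambda)\,d\lambda\le CM^2\beta^3R_4^4 .
\]
Integrating \eqref{eq:der} and using $\eta R_4^4\le kR_\infty^4$, we conclude that
\[
|H_\xi(\eta,0)-c_\xi(T)|\le2k/\beta+C\eta M^2\beta^3R_4^4\le CMR_\infty k.\qedhere
\]
\end{proof}

\noindent A second-order bound cannot afford the term $k/\beta$, so we now treat $[0,\eta]$ by convexity. Put
\[
U_\xi(\theta)=\E\sup_{t\in T}\big(\langle\xi,t\rangle+\sqrt\theta\,Y_t\big).
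\]
As a function of $\sqrt\theta$, this is convex, nondecreasing and $\overline Y$-Lipschitz. By Jensen's inequality, $U_\xi(\theta)\ge\sqrt\theta\,\overline Y$.

\begin{lemma}\label{lem:start}
Let $\xi$ be $M$-admissible, let $0<\eta\le1/2$, and suppose that
\begin{equation}\label{eq:hyp2}
\rho_p^2\ge4\eta\|v_p\|_2^2+100M^2\ell\,\|v_p\|_{(m)}^2\qquad\text{for every pair }p.
\end{equation}
Then $(1-2\eta)U_\xi(\theta)\le H_\xi(\eta,\theta)\le U_\xi(\theta+1)+\eta\overline Y$ for all $\theta\ge0$.
\end{lemma}

\begin{proof}
Here $s=\eta$ and $\beta=\infty$. Since $\E[Z\mid\xi]=(1-\eta)\xi$, Jensen's inequality gives
\[
f\ge(1-\eta)\,U_\xi\big(\theta/(1-\eta)^2\big)\ge(1-\eta)\,U_\xi(\theta).
\]
Together with $V^{-1/2}\ge1-\eta$, this proves the lower bound.

For the upper bound it is enough to estimate $f$, because $V\ge1$. Let $W_i=Z_i\mathbf 1_{\{i\in S\}}$. The vector $W$ is independent of $\xi$, and $Z$ is the conditional expectation of $\xi+W$ given $Z$ and the types. Thus $f\le\E F_\infty(\xi+W,\sqrt\theta Y)$. Given the types, the $W_i$ are independent centered Gaussians. Their variances $\tau_i$ are independent random variables with $0\le\tau_i\le32M^2$ and $\E\tau_i=\eta a\le2\eta$. Set
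\[
\Xi=\max_p\rho_p^{-2}\sum_i\tau_iv_{p,i}^2 .
\]
Conditionally on $\xi$, $Y$ and the types, the Sudakov--Fernique inequality lets us replace $\langle W,t\rangle$ by $\sqrt\Xi$ times an independent copy of $Y$. Therefore
\[
f\le\E U_\xi(\theta+\Xi)\le U_\xi(\theta+1)+\overline Y\,\E(\Xi-1)_+ .
\]

Fix $p$ and put $Q=32M^2\|v_p\|_{(m)}^2$. The $m$ coordinates of $v_p$ that are largest in absolute value contribute at most $Q$ to $\sum_i\tau_iv_{p,i}^2$. Every other term is at most $Q/m$. Since $e^x\le1+2x$ on $[0,1]$, the sum $X$ of those other terms satisfies
\[
\E e^{mX/Q}\le\exp\big(4\eta m\|v_p\|_2^2/Q\big).
\]
For $z\ge1$, \eqref{eq:hyp2} implies $z\rho_p^2\ge4\eta\|v_p\|_2^2+Q+zQ$, because $100\ell\ge64$. Markov's inequality and a union bound now give $\mathbb P(\Xi>z)\le|T|^2e^{-mz}$. Hence $\E(\Xi-1)_+\le|T|^2e^{-m}\le\eta$.
\end{proof}

\noindent This brings us to the main theorem.

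\begin{theorem}\label{thm:main}
There is a universal constant $C_0$ with the following property. Let $\xi$ be $M$-admissible, let $T\subset\R^n$ be finite with $|T|\ge2$, let $0<\eta\le1/2$, and put $m=\lceil\log(|T|^2/\eta)\rceil$. Let $(Y_t)_{t\in T}$ be a centered Gaussian process, independent of $G$, such that
\begin{equation}\label{eq:main-hyp}
\E(Y_t-Y_u)^2\ge C_0M^2\log(1/\eta)\,\|t-u\|_{(m)}^2\qquad\text{for all }t,u\in T.
\end{equation}
Then
\begin{equation}\label{eq:main}
|c_\xi(T)-g(T)|\le\Big[\E\sup_{t\in T}\big(\langle G,t\rangle+Y_t\big)-g(T)\Big]+\eta\,g(T).
\end{equation}
\end{theorem}

\begin{proof}
Suppose first that $\eta\le1/4$ and that $Y$ satisfies \eqref{eq:hyp2} instead of \eqref{eq:main-hyp}. Combine Proposition \ref{prop:core}, Lemma \ref{lem:start} and the bound $\overline Y\le U_{\xi'}(1)$. With $C_3=C_1+1$, all $M$-admissible $\xi,\xi'$ satisfy
\begin{equation}\label{eq:U}
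U_\xi(\theta)\le(1+C\eta)\,U_{\xi'}(C_3\theta),\qquad\theta\ge1.
\end{equation}
Put $U^*=U_G(4C_3^2)$. Using \eqref{eq:U} once in each direction,
\[
c_\xi(T)\le U_\xi(4C_3)\le(1+C\eta)U^*,\qquad g(T)\le U_G(1)\le(1+C\eta)U_\xi(C_3).
\]
Convexity in $\sqrt\theta$ supplies the lower bound
\[
c_\xi(T)=U_\xi(0)\ge2U_\xi(C_3)-U_\xi(4C_3)\ge2(1-C\eta)g(T)-(1+C\eta)U^*.
\]
Since $U^*\ge g(T)$, these inequalities give
\begin{equation}\label{eq:almost}
|c_\xi(T)-g(T)|\le C_4\big(U^*-g(T)+\eta\,g(T)\big).
\end{equation}

Now let $\eta$ and $Y$ be as in the theorem, and let $\Delta$ denote the bracket in \eqref{eq:main}. Take a universal constant $A\ge2C_3$ and an independent copy $G'$ of $G$. Set
\[
\eta'=\eta/A,\qquad Y_t'=Y_t/A+2\sqrt{\eta'}\,\langle G',t\rangle .
\]
Passing from $\eta$ to $\eta'$ increases $\ell$, $m$ and hence $\|\cdot\|_{(m)}^2$ by factors bounded in terms of $A$. So $(\eta',Y')$ satisfies \eqref{eq:hyp2} once $C_0$ is large enough in terms of $A$. For this choice,
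\[
U^*=\E\sup_{t\in T}\Big(\sqrt{1+16C_3^2\eta'}\,\langle G,t\rangle+\frac{2C_3}AY_t\Big)\le g(T)+\frac{2C_3}A\,\Delta+8C_3^2\eta'g(T),
\]
by subadditivity of the supremum and convexity in the coefficient of $Y$. Insert this in \eqref{eq:almost} and choose $A$ large to obtain \eqref{eq:main}.
\end{proof}

\begin{corollary}\label{cor:kappa}
Let $\xi$ be $M$-admissible, let $T\subset\R^n$ be finite with $|T|\ge2$, and let $0<\kappa\le1$. Put
\[
D=\max_{t\in T}\big|\{u\in T:\|t-u\|_\infty>\kappa\|t-u\|_2\}\big|,\qquad L=M^2\log\frac2\kappa\,\log\frac{|T|}\kappa .
\]
Then
\[
|c_\xi(T)-g(T)|\le C\Big(L\kappa^2g(T)+R_\infty\sqrt{L\log(1+D)}\Big).
\]
In particular, \eqref{eq:rel} holds when $D=0$.
\end{corollary}

\begin{proof}
Join $t$ and $u$ when $\|t-u\|_\infty>\kappa\|t-u\|_2$. This graph has a proper coloring $\pi:T\to\{0,\dots,D\}$. Take an independent copy $G'$ of $G$ and further independent standard Gaussians $\gamma_0',\dots,\gamma_D'$. Let $\eta=\kappa^2/2$ and
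\[
Y_t=C_5\sqrt L\,\big(\kappa\langle G',t\rangle+2R_\infty\gamma'_{\pi(t)}\big).
\]
Every pair, joined or not, satisfies $\E(Y_t-Y_u)^2\ge C_5^2L\|t-u\|_\infty^2$. Since $M^2m\log(1/\eta)\le CL$, condition \eqref{eq:main-hyp} holds for large $C_5$. Moreover,
\[
\E\sup_{t\in T}\big(\langle G,t\rangle+Y_t\big)\le\sqrt{1+C_5^2L\kappa^2}\;g(T)+2C_5R_\infty\sqrt{2L\log(1+D)}.
\]
Apply Theorem \ref{thm:main}, noting that $\sqrt{1+x}\le1+x/2$ and $\eta\le CL\kappa^2$.
\end{proof}

\section{Discussions and further remarks}\label{sec:disc}

\subsection{Discussion: Theorem \ref{thm:sharma} versus Theorems \ref{thm:first} and \ref{thm:main}}

\noindent Put $x=R_4/(R_\infty k^{1/4})$. The bound of Theorem \ref{thm:sharma} is $CMR_\infty k\max\{1,x\}$. The bound of Theorem \ref{thm:first} is at most $CMR_\infty k\log(2+x)$. So Theorem \ref{thm:first} contains Theorem \ref{thm:sharma}, and replaces the factor $x$ by its logarithm.

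\medskip
\noindent Both bounds are at least of order $R_\infty k$. Theorem \ref{thm:main} can go below this level because independent Gaussian processes add in variance. If the increments of $Y$ are $\varepsilon$ times those of $\langle G,t\rangle$, then the expected supremum is multiplied only by $\sqrt{1+\varepsilon^2}$. For the codes of the introduction $\kappa^2=10/n$ is allowed, and the bounds on $|r(T)/g(T)-1|$ are, up to constants, as follows.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c}
Theorem \ref{thm:sharma}&Theorem \ref{thm:first}&Corollary \ref{cor:kappa}\\\hline
$(k/n)^{1/4}$&$\sqrt{(k/n)\log(2+n/k)}$&$(k/n)\log n$
\end{tabular}
\end{center}

\subsubsection{Examples}

\noindent\emph{The order $\kappa^2\log|T|$ is attained.} Let $T$ consist of the indicator vectors of $N$ disjoint sets of size $h$, with $k=\log N$ large. Then $\kappa^2=1/(2h)$ gives $D=0$. The classical estimate for the maximum of independent Gaussians reads
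\[
\sqrt{2kh}\,\Big(1-\frac{C\log k}k\Big)\le g(T)\le\sqrt{2kh}.
\]
Suppose that $h\ge2k$ and put $\lambda=\sqrt{2k/h}$. Since $\log\cosh\lambda\le\lambda^2/2-\lambda^4/24$ for $0\le\lambda\le1$, Jensen's inequality gives
\[
r(T)\le\frac{k+h\log\cosh\lambda}\lambda\le\sqrt{2kh}\,\Big(1-\frac k{12h}\Big).
\]
For $2k\le h\le ck^2/\log k$ it follows that
\[
1-\frac{r(T)}{g(T)}\ge\frac k{24h}=\frac{\kappa^2\log|T|}{12}.
\]
In this range $\log(|T|/\kappa)\asymp k$, so \eqref{eq:rel} is sharp up to the factor $\log(2/\kappa)$.

\medskip
\noindent\emph{The third moment must vanish.} Keep the same set, with $h=\lceil k^2\rceil$. Let the $\xi_i$ be independent copies of a fixed bounded variable with mean zero, variance one and negative third moment. For some $\alpha>0$ and all small $\lambda>0$ we have $\log\E e^{\lambda\xi_1}\le\lambda^2/2-\alpha\lambda^3$. The computation above then gives $1-c_\xi(T)/g(T)\ge\alpha/\sqrt k$ for large $k$. The right side of \eqref{eq:rel} is only of order $(\log k)/k$.

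\medskip
\noindent\emph{Separation is not required.} Let $E\subset\R^n$ be a subspace of dimension $d$ on which $\|v\|_\infty\le\kappa\|v\|_2$, with $\kappa\le1$. Let $T\subset E$ be bounded, possibly infinite, with positive Euclidean diameter. Take an $\varepsilon$-net $T'\subset T$ with $\varepsilon=\kappa^2\operatorname{diam}(T)/(3\sqrt d)$ and $\log|T'|\le Cd\log(2d/\kappa)$. Passing to $T'$ changes each expected supremum by at most $\varepsilon\sqrt d\le\kappa^2g(T)$. Hence \eqref{eq:rel} gives, for $M$-admissible $\xi$,
\[
|c_\xi(T)-g(T)|\le CM^2\kappa^2d\,\log^2(2d/\kappa)\,g(T).
\]

\subsection{Further remarks}

\noindent The factor $\log(1/\eta)$ in \eqref{eq:main-hyp} comes from integrating $1/s$ in \eqref{eq:pde}. We do not know whether it can be removed. A similar logarithm is removed at first order in \cite{HC} by an entropy correction, but we have not found a second-order version of that argument.

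\medskip
\noindent Our proof uses the homogeneity of the supremum, through Lemma \ref{lem:F}(1). The results therefore concern expected suprema of centered processes. We make no claim for processes with deterministic shifts or for distribution functions, both of which are covered at first order by \cite{CCKK,HC,LM}.

\end{document}
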